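\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=24mm]{geometry}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newcommand{\Sig}{\boldsymbol{\Sigma}^1_2}
\newcommand{\Del}{\boldsymbol{\Delta}^1_2}
\newcommand{\Baire}{\mathcal N}
\newcommand{\Dy}{\mathbb D}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{axiom}{Axiom}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Measurability of Unique Play\\ in Stochastic Continuous-Time Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We add a random state to the games of Kawamori (2022), with time set $[0,1]$ and standard Borel
state and action spaces. Kawamori's three axioms, imposed in every state, make the play unique
state by state. We prove that Borel strategies satisfying the axioms always induce a measurable
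play if and only if every $\Del$ set of reals is Lebesgue measurable. Hence, if ZFC is consistent,
it neither proves nor refutes this stochastic extension of Kawamori's theorem. The lower bound
comes from an example with one player and a continuum of actions. The extension is provable for
countable action sets, for inertial strategies, and for traceable and frictional strategies.
\end{abstract}

\noindent\textbf{Keywords:} stochastic continuous-time game; Borel strategy; measurability of play;
independence from ZFC

\noindent\textbf{JEL classification codes:} C65; C72; C73

\section{Introduction}\label{sec:introduction}

In a continuous-time game with chance moves, a unique path of play in every state is not enough for
equilibrium analysis. The path must also depend measurably on the state. Otherwise, a strategy
tuple may have no outcome distribution and no expected payoffs.

Uniqueness is usually secured by restricting strategies. \cite{Bergin1993} use inertia,
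\cite{Stinchcombe1992} uses well-ordered times of moves, and \cite{Kamada2023} use traceability and
frictionality. \cite{Kawamori2022} obtains a unique play from three axioms, called here
traceability, well-orderedness and initial uniqueness, which weaken both the first and the last of
these restrictions. That theorem is deterministic and leaves measurability aside. On the stochastic
side, \cite{Kamada2023} impose a further restriction to exclude nonmeasurable behavior, and
\cite{Eilat2025} construct a distribution over plays when strategies name the time of the next
move. One would expect Kawamori's theorem to carry over to games with chance as soon as the
strategies are Borel.

This paper shows that this expectation cannot be settled in ZFC, the usual axioms of set theory,
provided that ZFC is consistent. We take $[0,1]$ as the time set and standard Borel spaces of states
and actions. We call a strategy Borel if it responds with a Borel process to every Borel process
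whose paths change at well-ordered times. The statement that Borel strategies satisfying the three
axioms always induce a measurable play is equivalent to the Lebesgue measurability of all $\Del$
sets (Theorem \ref{thm:equivalence}).

The lower bound comes from an example. There is one player, whose action set is $[0,1]$. At each
time, she applies a Borel function to the state, the time and countably many of her past actions.
In every subgame, exactly one continuation is consistent with her strategy, and it is constant
except at its two endpoints. Nevertheless, her terminal action can be any function of the state
with a $\Sig$ graph. No other function can arise from strategies of this kind
(Theorem \ref{thm:range}).

This paper also identifies what can be proved. We strengthen well-orderedness slightly and obtain a
measurable play from Borel strategies in ZFC (Theorem \ref{thm:zfc}). The stronger axiom coincides
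with well-orderedness for countable action sets, and it follows from either inertiality or
frictionality. In the other direction, well-orderedness can be dropped without losing the unique
play. However, if some $\Sig$ set is nonmeasurable, the play may then be a nonmeasurable function
of \emph{time}, even with two actions and no chance (Theorem \ref{thm:without}).

Independence results are known elsewhere in game theory. \cite{Prikry2016} study the measurability
of the value of a parametrized game. \cite{Levy2024} shows that measurable selection of Nash
equilibria is equivalent to the same $\Del$ statement that appears here; see also \cite{Zoble2026}.
Those results involve optimization. Our example has no payoffs and nothing to select: the
complexity arises in merely following a given strategy. The set-theoretic tools are classical, and
one clause of the example adapts the paradox of \cite{Yablo1993}.

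We set up the games in Section \ref{sec:model} and state the theorems in Section \ref{sec:results}.
Section \ref{sec:literature} compares them with earlier restrictions, and
Section \ref{sec:conclusion} raises a remaining question. All proofs are in the Appendix.

\section{Model}\label{sec:model}

A game consists of the following objects. Payoffs play no role and are omitted.
\begin{itemize}
\item $N$ is a nonempty finite set of players, and $T:=[0,1]$ is the time set.
\item Player $i$'s action set $A_i$ is a nonempty standard Borel space. Let
$A:=\prod_{i\in N}A_i$.
\item The state space $\Omega$ is a standard Borel space with a probability measure $P$.
``$P$-measurable'' refers to the completion of $P$.
\end{itemize}

We use the following terms for histories and strategies.
\begin{itemize}
\item $H:=A^T$ is the set of complete histories. For $h\in H$, $h_i$ is its $i$th component, and
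$h^t$ is its restriction to $[0,t)$.
\item A \emph{strategy} of player $i$ is a map $\sigma_i:\Omega\times T\times H\to A_i$ such that
$\sigma_i(\omega,t,h)=\sigma_i(\omega,t,g)$ whenever $h^t=g^t$. Let $\sigma:=(\sigma_i)_{i\in N}$.
\item A function on $[t,1]$ is \emph{stepwise} if, for every $s\in[t,1)$, it is constant on
$(s,s')$ for some $s'>s$.
\item A \emph{Borel process} on a standard Borel space $Z$ is a family $(X_z)_{z\in Z}$ in $H$ such
that $(z,t)\mapsto X_z(t)$ is Borel. It is \emph{stepwise} if every $X_z$ is.
\end{itemize}
When $\Omega$ is a singleton, these are the strategies of \cite{Kawamori2022}. Private and gradual
information about the state are special cases, since a strategy need not use all of $\omega$
(see Proposition \ref{prop:adapted}).

We use the following terms for subsets of standard Borel spaces.
\begin{itemize}
\item A set is \emph{analytic} if it is a projection of a Borel set, and \emph{coanalytic} if its
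complement is analytic.
\item A set is $\Sig$ if it is a projection of a coanalytic set. It is $\Del$ if both it and its
complement are $\Sig$.
\end{itemize}

\section{Results}\label{sec:results}

Definition \ref{def:consistency} and Axioms \ref{ax:trace}--\ref{ax:initial} are those of
\cite{Kawamori2022}, imposed state by state. Consistency and Axiom \ref{ax:trace} originate with
Kamada and Rao.

\begin{definition}\label{def:consistency}
In state $\omega$, a history $h$ \emph{obeys} $\sigma_i$ on $S\subset T$ if
$h_i(s)=\sigma_i(\omega,s,h)$ for every $s\in S$. It is \emph{$t$-consistent} with $\sigma_i$ if it
obeys $\sigma_i$ on $[t,1]$. The same terms apply to $\sigma$ when they apply to every $\sigma_i$.
\end{definition}

\begin{axiom}[Traceability]\label{ax:trace}
In every state, for all $t\in T$ and $h\in H$, some history $g$ with $g^t=h^t$ and $g_j=h_j$ for
all $j\ne i$ is $t$-consistent with $\sigma_i$.
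\end{axiom}

\begin{axiom}[Well-orderedness]\label{ax:well}
In every state, if $h$ is $t$-consistent with $\sigma_i$, then the maximal subintervals of $[t,1]$
on which $h_i$ is constant, including singletons, are well-ordered from left to right.
\end{axiom}

\begin{axiom}[Initial uniqueness]\label{ax:initial}
In every state, if $t<1$, $h^t=g^t$, and both $h$ and $g$ are $t$-consistent with $\sigma_i$, then
$h_i=g_i$ on $[t,s)$ for some $s>t$.
\end{axiom}

Lemma \ref{lem:play} is Kawamori's theorem for $T=[0,1]$, except that it does not use
Axiom \ref{ax:well}.

\begin{lemma}\label{lem:play}
Let every $\sigma_i$ satisfy Axioms \ref{ax:trace} and \ref{ax:initial}. In every state, for all
$t\in T$ and $h\in H$, exactly one history $g$ with $g^t=h^t$ is $t$-consistent with $\sigma$.
\end{lemma}
\begin{proof}
Given in Appendix \ref{app:play}.
\end{proof}

Let $p_\omega$ denote the history that is $0$-consistent with $\sigma$ in state $\omega$. We call
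$(p_\omega)_{\omega\in\Omega}$ the \emph{play}. Definition \ref{def:measurable} gives the property
that we want. It ensures that bounded Borel flow payoffs and terminal payoffs have expectations.

\begin{definition}\label{def:measurable}
The play is \emph{measurable} if there is a Borel process $X$ on $\Omega$ such that
$p_\omega=X_\omega$ for $P$-almost every $\omega$.
\end{definition}

Definition \ref{def:borel} gives a weak and a strong measurability requirement on strategies. The
positive parts of the theorems assume only the weak one, and the examples meet the strong one.

\begin{definition}\label{def:borel}
A strategy $\sigma_i$ is \emph{Borel} if $(\omega,z,t)\mapsto\sigma_i(\omega,t,X_z)$ is Borel for
every stepwise Borel process $X$. It is a \emph{sampling} strategy if its action at time $0$ is a
Borel function of $\omega$ and there are Borel maps $F$ and $s_n:(0,1]\to T$, with $s_n(t)<t$, such
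that
\[
\sigma_i(\omega,t,h)=F\bigl(\omega,t,(h(s_n(t)))_{n\in\mathbb N}\bigr)\qquad\text{for all }t>0.
\]
\end{definition}

A sampling strategy has a Borel response to every Borel process, stepwise or not. In particular, it
is Borel.

Theorem \ref{thm:range} determines how complicated the outcome of a sampling strategy can be under
the three axioms.

\begin{theorem}\label{thm:range}
Let $N=\{1\}$, $\Omega=A_1=[0,1]$ and $f:[0,1]\to[0,1]$. The following are equivalent.
\begin{enumerate}[(a)]
\item Some sampling strategy satisfies Axioms \ref{ax:trace}--\ref{ax:initial} and has
$p_\omega(1)=f(\omega)$ for every $\omega$.
\item The graph of $f$ is $\Sig$.
\end{enumerate}
The strategy in (a) can be chosen so that, at time $t$, it samples only dates $d$ and $t-d$ with
$d$ a dyadic rational, and so that every $t$-consistent history is constant on $(t,1)$.
\end{theorem}
\begin{proof}
Given in Appendix \ref{app:range}.
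\end{proof}

The idea of the construction is as follows. The player normally repeats her recent action. Each
date, however, encodes a possible objection to that action, and each objection recurs on a dense
set of dates. Whether a single objection is valid is a Borel question. At dates with a valid
objection, she uses a rule that no history can obey throughout an interval. Consistency therefore
forces her to play the one action to which there is no valid objection, although her strategy never
computes that action.

Theorem \ref{thm:equivalence} gives the exact strength of the stochastic extension of Kawamori's
theorem.

\begin{theorem}\label{thm:equivalence}
The following are equivalent in ZFC.
\begin{enumerate}[(a)]
\item In every game of Section \ref{sec:model}, every tuple of Borel strategies satisfying
Axioms \ref{ax:trace}--\ref{ax:initial} has a measurable play.
\item In the game with $N=\{1\}$, $\Omega=A_1=[0,1]$ and uniform $P$, the map
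$\omega\mapsto p_\omega(1)$ is Lebesgue measurable for every sampling strategy satisfying
Axioms \ref{ax:trace}--\ref{ax:initial}.
\item Every $\Del$ subset of $[0,1]$ is Lebesgue measurable.
\end{enumerate}
Consequently, if ZFC is consistent, it neither proves nor refutes (a) or (b).
\end{theorem}
\begin{proof}
Given in Appendix \ref{app:equivalence}.
\end{proof}

When (c) fails, the difficulty is not confined to the last instant or to exogenous chance. The flow
payoff $\int_0^1p_\omega(t)\,dt$ can be nonmeasurable. Moreover, in a deterministic two-player game,
a pure sampling strategy satisfying the axioms can fail to have an outcome distribution against a
uniform lottery over constant strategies. Both claims are verified at the end of
Appendix \ref{app:range}.

Axiom \ref{ax:exit} removes the difficulty. It requires the action just after $t$ to be either the
action at $t$ or an action from a fixed countable list.

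\begin{axiom}\label{ax:exit}
There is a countable set $K_i\subset A_i$ with the following property. In every state, if $t<1$ and
$h$ is $t$-consistent with $\sigma_i$, then $h_i=a$ on $(t,s)$ for some $s>t$ and some
$a\in K_i\cup\{h_i(t)\}$.
\end{axiom}

By Lemma \ref{lem:step} in the Appendix, Axiom \ref{ax:exit} implies Axiom \ref{ax:well}, and the
two are equivalent when $A_i$ is countable. Theorem \ref{thm:zfc} needs no hypothesis beyond ZFC.

\begin{theorem}\label{thm:zfc}
Every tuple of Borel strategies satisfying Axioms \ref{ax:trace}, \ref{ax:initial} and
\ref{ax:exit} has a measurable play. In particular, statement (a) of
Theorem \ref{thm:equivalence} holds for games with countable action sets.
\end{theorem}
\begin{proof}
Given in Appendix \ref{app:equivalence}.
\end{proof}

\cite{Kawamori2022} asks whether the axioms can be weakened. By Lemma \ref{lem:play}, deleting
Axiom \ref{ax:well} preserves the unique play. Theorem \ref{thm:without} shows the cost of doing so.

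\begin{theorem}\label{thm:without}
Let $N=\{1\}$ and $A_1=\{0,1\}$, and let $D\subset\Omega\times[1/2,1]$ be $\Sig$. Some sampling
strategy satisfies Axioms \ref{ax:trace} and \ref{ax:initial} and has
$p_\omega(t)=\mathbf 1_D(\omega,t)$ for all $\omega\in\Omega$ and $t\in[1/2,1]$.
\end{theorem}
\begin{proof}
Given in Appendix \ref{app:without}.
\end{proof}

Suppose that some $\Sig$ set of reals is not Lebesgue measurable. Then, without
Axiom \ref{ax:well}, two actions suffice for a nonmeasurable terminal action. Taking $\Omega$ to be
a singleton, we also obtain a deterministic play $p$ for which $\int_0^1p(t)\,dt$ is undefined. This
supposition is consistent even with statement (c) of Theorem \ref{thm:equivalence}
\citep{Ihoda1989}.

\section{Relationship with literature}\label{sec:literature}

Axioms \ref{ax:inertia} and \ref{ax:friction} are the restrictions of \cite{Bergin1993} and
\cite{Kamada2023}, respectively. We take them in the form given by \cite{Kawamori2022} and impose
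them in every state.

\begin{axiom}[Inertiality]\label{ax:inertia}
For all $\omega\in\Omega$, $t<1$ and $h\in H$, there are $s>t$ and $a\in A_i$ such that
$\sigma_i(\omega,r,g)=a$ whenever $r\in[t,s)$ and $g^t=h^t$.
\end{axiom}

\begin{axiom}[Frictionality]\label{ax:friction}
There is $z_i\in A_i$, the same in all states, such that every history $h$ that is $t$-consistent
with $\sigma_i$ has $h_i(s)\ne z_i$ for only finitely many $s\ge t$.
\end{axiom}

Proposition \ref{prop:earlier} says that Theorem \ref{thm:zfc} covers Borel strategies of both
kinds, also when different players use different kinds. Thus, the independence in
Theorem \ref{thm:equivalence} is due to strategies that Kawamori's axioms newly admit.

\begin{proposition}\label{prop:earlier}
A strategy satisfying Axiom \ref{ax:inertia}, or Axioms \ref{ax:trace} and \ref{ax:friction},
satisfies Axioms \ref{ax:trace}, \ref{ax:initial} and \ref{ax:exit}.
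\end{proposition}
\begin{proof}
Given in Appendix \ref{app:propositions}.
\end{proof}

In \cite{Kamada2023}, the state is revealed gradually by a shock process.
Proposition \ref{prop:adapted} says that a measurable play is then adapted. Here $\pi(\omega)$
stands for the information revealed up to time $t$.

\begin{proposition}\label{prop:adapted}
Let every $\sigma_i$ satisfy Axioms \ref{ax:trace} and \ref{ax:initial}, and let the play be
measurable. Let $t\in T$, and let $\pi$ be a Borel map from $\Omega$ to a standard Borel space.
Suppose that $\sigma(\omega,s,\cdot)=\sigma(\omega',s,\cdot)$ whenever $s\le t$ and
$\pi(\omega)=\pi(\omega')$. Then $\omega\mapsto p_\omega(t)$ is measurable for the $\sigma$-algebra
generated by $\pi$ and the $P$-null sets.
\end{proposition}
\begin{proof}
Given in Appendix \ref{app:propositions}.
\end{proof}

One might instead require joint measurability for the product $\sigma$-algebra on $H$. A strategy
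then depends on a fixed countable set of dates, which excludes even copying an opponent with a
fixed lag. Proposition \ref{prop:fixed} says that no difficulty arises in this narrow class. Hence,
the lagged dates $t-d$ in Theorem \ref{thm:range} cannot be omitted.

\begin{proposition}\label{prop:fixed}
Let every $\sigma_i$ satisfy Axioms \ref{ax:trace} and \ref{ax:initial}. Suppose that
$\sigma(\omega,t,h)=F(\omega,t,h|_S)$ for a countable set $S\subset T$ and a Borel map $F$. Then
the play is a Borel process.
\end{proposition}
\begin{proof}
Given in Appendix \ref{app:propositions}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For Borel strategies on the time set $[0,1]$, Kawamori's theorem extends to games with chance when
action sets are countable, and more generally under Axiom \ref{ax:exit}. Its extension to all
standard Borel action sets is equivalent to the measurability of $\Del$ sets.

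We have not determined the exact strength of the corresponding statement for sampling strategies
that satisfy only Axioms \ref{ax:trace} and \ref{ax:initial}. By Theorem \ref{thm:without}, it
implies the measurability of $\Sig$ sets. We do not know whether its consistency requires a large
cardinal.

\appendix
\section*{Appendix}

Let $\Baire:=\mathbb N^{\mathbb N}$. We use the following facts. The numbers in (F1)--(F4) refer to
\cite{Kechris1995}, and all spaces are standard Borel.
\begin{itemize}
\item[(F1)] Any two uncountable spaces are Borel isomorphic. Every nonatomic probability measure is
the image of Lebesgue measure on $[0,1]$ under a Borel isomorphism. A function with a Borel graph
is Borel (15.6, 17.41, 14.12).
\item[(F2)] An analytic subset of a Polish space $Z$ is the projection of a closed subset of
$Z\times\Baire$, and hence of a Borel subset of $Z\times[0,1]$. A $\Sig$ subset is the projection of
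a coanalytic subset of $Z\times\Baire$. The analytic, coanalytic and $\Sig$ classes contain the
Borel sets and are closed under countable unions, countable intersections and Borel preimages
(Sections 14 and 37).
\item[(F3)] Analytic sets, and hence coanalytic sets, are $P$-measurable for every $P$ (21.10).
\item[(F4)] (Kond\^o) Every coanalytic $Q\subset Z\times Y$ has a coanalytic subset that is the
graph of a function defined on the projection of $Q$ to $Z$ (36.14).
\item[(F5)] The axiom of constructibility implies that some $\Del$ set of reals is not Lebesgue
measurable. Martin's axiom with $2^{\aleph_0}>\aleph_1$ implies that every $\Sig$ set of reals is
Lebesgue measurable. Each hypothesis is consistent with ZFC if ZFC is consistent
\citep[Chapters 13, 16, 25 and 26]{Jech2003}.
\end{itemize}
We also use the elementary fact that a $P$-measurable map into a standard Borel space becomes Borel
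after a Borel null set is removed from its domain.

\section{Lemmas}

\begin{lemma}\label{lem:partial}
Let every $\sigma_i$ satisfy Axioms \ref{ax:trace} and \ref{ax:initial}, and fix a state. If
$t\le s$, $g^t=f^t$, and both $g$ and $f$ obey $\sigma$ on $[t,s)$, then $g^s=f^s$.
\end{lemma}
\begin{proof}
Suppose not, and let $r:=\inf\{q<s:g(q)\ne f(q)\}$. Then $t\le r<s$ and $g^r=f^r$. Fix $i$.
Axiom \ref{ax:trace} at time $s$ gives histories $\tilde g$ and $\tilde f$ that agree with $g$ and
$f$, respectively, before $s$ and are $s$-consistent with $\sigma_i$. They also obey $\sigma_i$ on
$[r,s)$, so they are $r$-consistent with it. By Axiom \ref{ax:initial}, $g_i=f_i$ on $[r,r_i)$ for
some $r_i\in(r,s]$. Thus, $g=f$ on $[r,\min_i r_i)$, contrary to the definition of $r$.
\end{proof}

\begin{lemma}\label{lem:step}
A function on $[t,1]$ is stepwise if and only if its maximal intervals of constancy are
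well-ordered. In that case, there are countably many of them.
\end{lemma}
\begin{proof}
Call these intervals cells. Suppose that the cells are well-ordered, and let $s\in[t,1)$. The first
cell meeting $(s,1]$ contains some $s'>s$. No other cell meets $(s,s')$, since it would be earlier.
Thus, the function is constant on $(s,s')$.

Conversely, let the function be stepwise. Take a nonempty family of cells, and let $s$ be the
infimum of its union. If $s$ is in the union, its cell is the first of the family. Otherwise, $s<1$
and some interval $(s,s')$ lies in one cell. This cell meets the union, so it belongs to the family
and is its first member.

Finally, choosing one point in each cell gives a well-ordered set of reals, which is countable.
\end{proof}

\section{Proof of Lemma \ref{lem:play}}\label{app:play}

Fix the state. Uniqueness follows from Lemma \ref{lem:partial} with $s=1$, since $g^1$ determines
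the prescribed value of $g(1)$.

For existence, we follow the argument of \cite{Kawamori2022}. Call $g$ an $s$-solution if $g^t=h^t$
and $g$ obeys $\sigma$ on $[t,s)$. The history $h$ is a $t$-solution. Let $s$ be the supremum of the
$r\in[t,1]$ for which an $r$-solution exists. By Lemma \ref{lem:partial}, the restrictions of
$r$-solutions to $[0,r)$ are compatible. Pasting them gives an $s$-solution $g$.

Suppose that $s<1$. For each $i$, apply Axiom \ref{ax:trace} to $(s,g)$ to obtain $g^{(i)}$. Define
$f$ by $f_i:=g^{(i)}_i$, so that $f^s=g^s$. Apply Axiom \ref{ax:trace} to $(s,f)$ to obtain
$f^{(i)}$. By Axiom \ref{ax:initial} and the finiteness of $N$, there is $s'>s$ such that
$f^{(i)}_i=g^{(i)}_i=f_i$ on $[s,s')$ for every $i$. The other components of $f^{(i)}$ are those of
$f$, so $f^{(i)}=f$ on $[0,s')$. Hence, $f$ obeys every $\sigma_i$ on $[s,s')$ and is an
$s'$-solution, a contradiction. Thus, $s=1$, and it remains only to replace $g(1)$ by its
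prescribed value. \qed

\section{Proof of Theorem \ref{thm:range}}\label{app:range}

\paragraph{(a) implies (b)}
For $c=(l_n,r_n,a_n)_{n}\in([0,1]^3)^{\mathbb N}$, let $g_c(t):=a_n$ for the least $n$ with
$l_n\le t\le r_n$, and let $g_c(t):=0$ if there is no such $n$. Then $(g_c)_c$ is a Borel process.
By Axiom \ref{ax:well} and Lemma \ref{lem:step}, $p_\omega$ has countably many maximal intervals of
constancy. Each is a countable union of closed intervals, so $p_\omega=g_c$ for some $c$. Since the
play is unique,
\[
f(\omega)=a\iff(\exists c)\bigl[g_c(1)=a\ \wedge\ (\forall t\in T)\
g_c(t)=\sigma_1(\omega,t,g_c)\bigr].
\]
The equation $g_c(t)=\sigma_1(\omega,t,g_c)$ defines a Borel set, because $\sigma_1$ is a sampling
strategy. Thus, the bracket is coanalytic, and the graph of $f$ is $\Sig$.

\paragraph{(b) implies (a): objections}
Write the graph of $f$ as the projection of a coanalytic set
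$Q\subset\Omega\times[0,1]\times\Baire$. Let $(\phi,\psi):[0,1]\to[0,1]\times\Baire$ be a Borel
isomorphism. Apply (F4) to $\{(\omega,a):(\omega,\phi(a),\psi(a))\in Q\}$. This gives a function
$y:\Omega\to[0,1]$ with a coanalytic graph such that $\phi\circ y=f$. By (F2), there is a Borel set
$C\subset\Omega\times[0,1]^2$ such that
\[
a\ne y(\omega)\iff(\exists w\in[0,1])\ (\omega,a,w)\in C.
\]

Let $\Dy$ be the group of dyadic rationals. For $t\in(0,1)\setminus\Dy$, let $\kappa(t)$ be the upper
density of the digit $1$ in the binary expansion of $t$. The map $\kappa$ is Borel. If
$t-t'\in\Dy$, the expansions of $t$ and $t'$ differ in finitely many digits, so
$\kappa(t)=\kappa(t')$. Every $w\in[0,1]$ is the density of a binary sequence that is not eventually
constant, so $\kappa$ is onto $[0,1]$. Let
\[
W(\omega,a):=\{t\in(0,1)\setminus\Dy:(\omega,a,\kappa(t))\in C\}.
\]
The relation $t\in W(\omega,a)$ is Borel and has the following properties.
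\begin{itemize}
\item[(W1)] $W(\omega,y(\omega))$ is empty, and no set $W(\omega,a)$ meets $\Dy$.
\item[(W2)] If $a\ne y(\omega)$, then $W(\omega,a)\supset(r+\Dy)\cap(0,1)$ for some $r$.
\end{itemize}

\paragraph{(b) implies (a): the strategy}
A \emph{plateau} of $h$ is a nonempty open interval $I\subset(0,1)$ with dyadic endpoints such that
$h$ is constant on $I\cap\Dy$. That constant is its \emph{level}. For $t\in(0,1]$, let
\[
b(t,h):=\lim_{n\to\infty}\sup\{\text{levels of plateaus of $h$ contained in }(t-1/n,t)\},
\]
where $\sup\emptyset:=0$. The suprema do not increase with $n$, so the limit exists. For
$t\in(0,1)$, let $e(t,h):=1$ if $h(t-d)=0$ for all sufficiently small positive $d\in\Dy$, and let
$e(t,h):=0$ otherwise. Define
\begin{equation}\label{eq:strategy}
\sigma_1(\omega,t,h):=
\begin{cases}
0&\text{if }t=0,\\
b(t,h)&\text{if }0<t<1\text{ and }t\notin W(\omega,b(t,h)),\\
e(t,h)&\text{if }0<t<1\text{ and }t\in W(\omega,b(t,h)),\\
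\phi(b(1,h))&\text{if }t=1.
\end{cases}
\end{equation}
There are countably many intervals with dyadic endpoints. Hence, $b$ and $e$ are Borel functions of
$t$ and the values $h(d)$ and $h(t-d)$ for $d\in\Dy\cap(0,t)$. Thus, $\sigma_1$ is a sampling
strategy; for $d\ge t$, date $0$ serves as an unused sampling date.

\paragraph{(b) implies (a): consistent histories}
We claim that, in state $\omega$ and for every $t<1$,
\begin{equation}\label{eq:claim}
h\text{ obeys }\sigma_1\text{ on }(t,1]
\iff h=y(\omega)\text{ on }(t,1)\text{ and }h(1)=f(\omega).
\end{equation}
If the right side holds, then $b(s,h)=y(\omega)$ for every $s\in(t,1]$. The left side follows from
(W1) and $\phi\circ y=f$. Now suppose that the left side holds.

First, every plateau $I\subset(t,1)$ has level $y(\omega)$. Suppose that $I$ has level
$a\ne y(\omega)$. Then $b(s,h)=a$ for every $s\in I$. Take $r$ from (W2), and let
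$R:=(r+\Dy)\cap I$, which is dense in $I$. By (\ref{eq:strategy}),
\[
h(s)=e(s,h)\qquad\text{for every }s\in R.
\]
There is a nonempty open interval $J\subset I$ such that $h=0$ on $R\cap J$. Indeed, if $h=0$ on
$R$, take $J=I$. Otherwise, $e(s,h)=1$ for some $s\in R$, and the definition of $e$ provides such an
interval just to the left of $s$. Now take $s\in R\cap J$. For all sufficiently small positive
$d\in\Dy$, we have $s-d\in R\cap J$ and thus $h(s-d)=0$. Hence, $h(s)=e(s,h)=1$, which contradicts
$h=0$ on $R\cap J$.

Second, every nonempty open interval $J\subset(t,1)$ contains a plateau. Otherwise, $b(s,h)=0$ for
every $s\in J$. By (W1) and (\ref{eq:strategy}), $h=0$ on $J\cap\Dy$. Then $J$ contains a plateau
after all.

These two facts give $b(s,h)=y(\omega)$ for every $s\in(t,1]$. The right side of (\ref{eq:claim})
now follows from (W1) and (\ref{eq:strategy}).

The past $h^t$ determines the prescribed action at $t$. Together with (\ref{eq:claim}), this shows
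that every past has exactly one $t$-consistent continuation, and that the continuation has at most
three maximal intervals of constancy. As there is one player,
Axioms \ref{ax:trace}--\ref{ax:initial} hold. Taking $t=0$ gives $p_\omega(1)=f(\omega)$. \qed

\paragraph{Two variants}
Let $f$ be the indicator of a nonmeasurable $\Del$ set, if one exists. Then
$\int_0^1p_\omega(t)\,dt=y(\omega)$ is nonmeasurable, because $\phi$ is Borel and $\phi\circ y=f$.

Next, remove the state and add a player 2 with $A_2=[0,1]$. Let player 1 play $0$ on $[0,1/2]$ and
$\sigma_1(h_2(0),t,h_1)$ at each $t>1/2$. By (\ref{eq:claim}), applied at $\max\{t,1/2\}$, the past
and $h_2(0)$ determine exactly one $t$-consistent continuation of $h_1$, and it is stepwise. This
gives Axioms \ref{ax:trace} and \ref{ax:well}. Axiom \ref{ax:initial} holds for $t<1/2$ because she
starts with $0$, and for $t\ge1/2$ because $h_2(0)$ belongs to the past. If player 2 plays a
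uniformly drawn constant $\omega$, player 1's terminal action is $f(\omega)$.

\section{Proofs of Theorems \ref{thm:equivalence} and \ref{thm:zfc}}\label{app:equivalence}

Lemma \ref{lem:exhaustion} builds the play one step at a time, in the spirit of the ordinal
constructions of \cite{Stinchcombe1992} and \cite{Eilat2025}. The additional issue here is that the
strategies do not name the next action; it must be recovered from consistency.

\begin{lemma}\label{lem:exhaustion}
Let every $\sigma_i$ be Borel and satisfy Axioms \ref{ax:trace}--\ref{ax:initial}. Suppose that
(i) every $\Del$ subset of $\Omega$ is $P$-measurable, or (ii) every $\sigma_i$ satisfies
Axiom \ref{ax:exit}. Then the play is measurable.
\end{lemma}
\begin{proof}
Every $p_\omega$ is stepwise, by Axiom \ref{ax:well}, Lemma \ref{lem:step} and the finiteness of $N$.

\emph{Step 1: a maximal Borel initial segment.}
Call $(E,\tau)$ \emph{good} if $E\subset\Omega$ is Borel, $P(E)=1$, $\tau:E\to T$ is Borel, and
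$(\omega,t)\mapsto p_\omega(t)$ is Borel on $\{(\omega,t)\in E\times T:t<\tau(\omega)\}$. The pair
$(\Omega,0)$ is good. If $(E_n,\tau_n)$ is good for each $n$, so is
$(\bigcap_nE_n,\sup_n\tau_n)$. Hence, some good pair $(E,\tau)$ maximizes $\int_E\tau\,dP$.

Fix $a^0\in A$. For $\omega\in E$, let $X_\omega$ equal $p_\omega$ before $\tau(\omega)$ and $a^0$
from then on. This is a stepwise Borel process. Thus,
\[
\alpha(\omega):=p_\omega(\tau(\omega))=\sigma(\omega,\tau(\omega),X_\omega)
\]
is Borel on $E$. In particular, the play is a Borel process on $\{\omega\in E:\tau(\omega)=1\}$. It
therefore suffices to show that $E':=\{\omega\in E:\tau(\omega)<1\}$ is null. Suppose that
$P(E')>0$.

\emph{Step 2: the next action has a coanalytic graph.}
For $\omega\in E'$, let $\beta(\omega)$ be the constant value of $p_\omega$ just after
$\tau(\omega)$. For $(\omega,a)\in E'\times A$, let $Y_{\omega,a}$ equal $p_\omega$ on
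$[0,\tau(\omega)]$ and $a$ afterwards. This is a stepwise Borel process. Let
\[
\rho(\omega,a):=\inf\bigl(\{t\in(\tau(\omega),1]:\sigma(\omega,t,Y_{\omega,a})\ne a\}\cup\{1\}\bigr).
\]
For $q\le1$, the set $\{\rho<q\}$ is a projection of a Borel set, so it is analytic. Hence,
\[
G:=\{(\omega,a):\rho(\omega,a)>\tau(\omega)\}
=\bigcup_{q\in\mathbb Q\cap T}\{(\omega,a):\tau(\omega)<q\le\rho(\omega,a)\}
\]
is coanalytic.

In state $\omega$, the history $Y_{\omega,a}$ obeys $\sigma$ on $[0,\rho(\omega,a))$. By
Lemma \ref{lem:partial},
\begin{equation}\label{eq:agree}
Y_{\omega,a}=p_\omega\quad\text{on }[0,\rho(\omega,a)).
\end{equation}
Thus, $(\omega,a)\in G$ implies $a=\beta(\omega)$. Conversely, $Y_{\omega,\beta(\omega)}$ agrees with
$p_\omega$ on $[0,s)$ for some $s>\tau(\omega)$, so $\rho(\omega,\beta(\omega))\ge s$. Hence, $G$ is
the graph of $\beta$.

\emph{Step 3: the next action is $P$-measurable.}
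Under (i), let $U\subset A$ be Borel. The sets $\beta^{-1}(U)$ and $\beta^{-1}(A\setminus U)$ are
projections of coanalytic subsets of $G$, and they partition the Borel set $E'$. Hence, they are
$\Del$ and thus $P$-measurable.

Under (ii), consider the maps $\gamma:E'\to A$ such that each $\gamma_i$ is either $\alpha_i$ or a
constant in $K_i$. They are Borel, and there are countably many of them. Each set
\[
\{\omega\in E':\beta(\omega)=\gamma(\omega)\}=\{\omega\in E':(\omega,\gamma(\omega))\in G\}
\]
is coanalytic, and these sets cover $E'$ by Axiom \ref{ax:exit}. By (F3), $\beta$ is $P$-measurable.

\emph{Step 4: extension.}
Choose a Borel set $E''\subset E'$ with $P(E'\setminus E'')=0$ on which $\beta$ is Borel. On $E''$,
let $\tau'(\omega):=\rho(\omega,\beta(\omega))$. The sets $\{\tau'<q\}$ are analytic, so $\tau'$ is
$P$-measurable. After removing another null set from $E''$, we may assume that $\tau'$ is Borel.
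Let $\tau':=1$ on $E\setminus E'$. By (\ref{eq:agree}), the pair $(E''\cup(E\setminus E'),\tau')$ is
good. Since $\tau'>\tau$ on $E''$, this contradicts the maximality of $(E,\tau)$.
\end{proof}

\paragraph{Theorem \ref{thm:equivalence}}
Statement (a) implies (b), because sampling strategies are Borel.

Assume (b), and let $D\subset[0,1]$ be $\Del$. The graph of $\mathbf 1_D$ is
$(D\times\{1\})\cup(([0,1]\setminus D)\times\{0\})$, which is $\Sig$. By Theorem \ref{thm:range} and
(b), $D$ is Lebesgue measurable. Thus, (c) holds.

Assume (c), and take any game. Every set is measurable for the atomic part of $P$. If the nonatomic
part is nonzero, (F1) and (F2) transfer (c) to its normalization. Hence, condition (i) of
Lemma \ref{lem:exhaustion} holds, and (a) follows.

The last assertion of the theorem follows from (F5). \qed

\paragraph{Theorem \ref{thm:zfc}}
A $t$-consistent history is $s$-consistent for every $s\ge t$. Thus, under Axiom \ref{ax:exit}, its
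$i$th component is stepwise on $[t,1]$, and Axiom \ref{ax:well} holds by Lemma \ref{lem:step}.
Lemma \ref{lem:exhaustion}(ii) gives the first assertion. If $A_i$ is countable,
Axiom \ref{ax:well} and Lemma \ref{lem:step} give Axiom \ref{ax:exit} with $K_i=A_i$. \qed

\section{Proof of Theorem \ref{thm:without}}\label{app:without}

\paragraph{A system of tests}
Let $J:=[1/2,1]$, and give $\Omega$ a compatible Polish topology. By (F2) and (F4), $D$ is the
projection of a coanalytic set $G\subset\Omega\times J\times\Baire$ that contains at most one point
$(\omega,t,y)$ for each $(\omega,t)$. By (F2), there is a closed set
$C\subset\Omega\times J\times\Baire^2$ whose section $C_{\omega,t,y}\subset\Baire$ is empty exactly
when $(\omega,t,y)\in G$.

Let $V:=\Baire\cup\{*\}$. Consider unknowns $u_t\in V$ and $v_{t,y}\in V$ for $t\in J$ and
$y\in\Baire$. In state $\omega$, the test $(t,y,z)\in J\times\Baire^2$ is passed if the following
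three conditions hold.
\begin{enumerate}[(T1)]
\item $v_{t,y}\in C_{\omega,t,y}\cup\{*\}$.
\item If $z\in C_{\omega,t,y}$, then $v_{t,y}\ne*$ and $v_{t,y}\le z$ lexicographically.
\item $u_t=y$ if and only if $v_{t,y}=*$.
\end{enumerate}
A nonempty closed subset of $\Baire$ has a lexicographic minimum, obtained by minimizing one
coordinate after another. Conditions (T1) and (T2) hold for all $z$ exactly when $v_{t,y}$ is the
minimum of $C_{\omega,t,y}$, or $*$ if this set is empty. Given this, (T3) holds for all $y$ exactly
when $u_t$ is the unique $y$ with $(\omega,t,y)\in G$, or $*$ if there is none. Thus, exactly one
assignment passes all tests, and it has $u_t\ne*$ if and only if $(\omega,t)\in D$.

\paragraph{The strategy}
Identify $V$ with $\{0,1\}^{\mathbb N}$ by a Borel isomorphism, so that each unknown is a sequence of
bits. Let $\Lambda$ be the disjoint union of the bit labels $J\times\mathbb N$ and
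$J\times\Baire\times\mathbb N$ and the test labels $J\times\Baire^2$. Take a Borel isomorphism
$\theta:\Lambda\to[1/4,1/2)$. The sets $R_\lambda:=\{2^{-n}\theta(\lambda):n\ge0\}$ partition
$(0,1/2)$, and the label of a date is a Borel function of the date. Let
\[
x_\lambda(h):=\limsup_{n\to\infty}h(2^{-n}\theta(\lambda)).
\]
The values $x_\lambda(h)$ at bit labels define an assignment of the unknowns. The strategy
prescribes
\begin{itemize}
\item $0$ at time $0$;
\item $x_\lambda(h)$ on $R_\lambda$, if $\lambda$ is a bit label;
\item $0$ on $R_\lambda$, if $\lambda$ is a test that the assignment passes;
\item $1-x_\lambda(h)$ on $R_\lambda$, if $\lambda$ is a test that the assignment fails;
\item $1$ at $t\in J$ if $u_t\ne*$, and $0$ at $t\in J$ otherwise.
\end{itemize}
At each time $s>0$, this is a Borel function of $\omega$, $s$ and countably many values $x_\mu(h)$,
whose labels $\mu$ are Borel functions of $s$. Each $x_\mu(h)$ can be computed from the dates in
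$R_\mu\cap(0,s)$. Hence, this is a sampling strategy.

\paragraph{Consistent histories}
If $t>0$, the past $h^t$ determines every $x_\lambda(h)$ and thus all prescriptions from $t$ on.
Hence, it has exactly one $t$-consistent continuation.

Let $h$ be $0$-consistent. If its assignment failed a test $\lambda$, then $h$ would equal
$1-x_\lambda(h)$ throughout $R_\lambda$, giving $x_\lambda(h)=1-x_\lambda(h)$. Thus, its assignment
is the one that passes all tests, and the prescriptions determine $h$ at every date. Conversely,
the history so determined encodes that assignment, so it is $0$-consistent. Hence,
Axioms \ref{ax:trace} and \ref{ax:initial} hold, and $p_\omega(t)=\mathbf 1_D(\omega,t)$ on $J$. \qed

\section{Proofs of Propositions \ref{prop:earlier}--\ref{prop:fixed}}\label{app:propositions}

\paragraph{Proposition \ref{prop:earlier}}
In each state, Axiom \ref{ax:inertia} implies Axiom \ref{ax:trace} by Proposition 2 of
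\cite{Kawamori2022}. Under Axiom \ref{ax:inertia}, all $t$-consistent continuations of a given past
have the same constant $i$th component on some $[t,s)$. This gives Axiom \ref{ax:initial}, and
Axiom \ref{ax:exit} with $K_i=\emptyset$. Under Axiom \ref{ax:friction}, every $t$-consistent
history has $h_i=z_i$ on some $(t,s)$, while its past determines $h_i(t)$. This gives
Axiom \ref{ax:initial}, and Axiom \ref{ax:exit} with $K_i=\{z_i\}$. \qed

\paragraph{Proposition \ref{prop:adapted}}
If $\pi(\omega)=\pi(\omega')$, then $p_\omega$ and $p_{\omega'}$ both obey $\sigma$ on $[0,t]$ in
state $\omega$. By Lemma \ref{lem:partial}, they agree before $t$, and hence at $t$. Thus, for Borel
$U\subset A$, the $P$-measurable set $M:=\{\omega:p_\omega(t)\in U\}$ is a union of fibers of $\pi$.
Take a Borel set $B\subset M$ with $P(B)=P(M)$. The set $\pi(B)$ is analytic. By (F3), it contains a
Borel set $B'$ with $P(\pi^{-1}(B'))\ge P(B)$. Since $\pi^{-1}(B')\subset M$, these two sets differ
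by a null set. \qed

\paragraph{Proposition \ref{prop:fixed}}
Consider the Borel set of pairs $(\omega,x)\in\Omega\times A^S$ such that $x(s)=F(\omega,s,x)$ for
every $s\in S$. It contains every pair $(\omega,p_\omega|_S)$. For any of its members, the history
$h(t):=F(\omega,t,x)$ has $h|_S=x$, so $h$ is $0$-consistent and equals $p_\omega$. Thus, the set is
the graph of $\omega\mapsto p_\omega|_S$, and this map is Borel by (F1). Hence,
$p_\omega(t)=F(\omega,t,p_\omega|_S)$ is Borel in $(\omega,t)$. \qed

\end{document}
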